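\documentclass[a4paper,parskip=half]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\sphere}{\mathbb S^{d-1}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\inn}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Slicing of Locally Positive Definite Kernels:\\ the Width Threshold for Planar Convex Bodies and Regular Simplices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
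\maketitle

\begin{abstract}
Slicing replaces a radial kernel on $\R^d$, $d\ge2$, by a one-dimensional one through the formula $F(\|x\|)=\E_\xi[f(\inn{x,\xi})]$. It preserves positive definiteness on the whole space. We ask how much positivity $f$ retains if the continuous kernel $F$ is positive definite only on a convex body. For planar bodies, regular simplices and bodies of constant width, the threshold is the minimal width $w$. On every interval of length $L<w$, the function $f$ is conditionally positive definite of some finite order, and $F$ plus a multiple of a Gaussian extends from $[0,L]$ to a positive definite radial function on $\R^d$. For every convex body and every $L$ strictly between its width and its diameter, both statements fail for some $F$. Rudin's extension theorem reaches only the diameter of the inscribed ball, which for the simplex is at most $w/\sqrt d$. For the same three classes of bodies, and apart from a borderline case, we also show that an isotropic random field is linearly determined by its values on the body exactly when its sliced process is determined by an interval of length $w$.
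\end{abstract}

\section{Introduction}

Radial kernels are used in scattered data approximation, spatial statistics and machine learning, where sums $\sum_i\alpha_iF(\|x_i-x_j\|)$ have to be evaluated at many knots. Slicing \cite{Her24,HJQ25,RHN25} reduces them to one-dimensional sums. It requires an even function $f$, the \emph{slice} of $F$, with
\begin{equation}\label{eq:slice}
F(\|x\|)=\E_{\xi\sim\sigma}\big[f(\inn{x,\xi})\big],
\end{equation}
where $\sigma$ is the uniform distribution on $\sphere$. In geostatistics, this is the turning bands relation \cite{Mat73}. Rux, Quellmalz and Steidl \cite{RQS24} obtain $f$ from $F$ by a dimension walk in the Fourier space. By their Theorem~4.13, $F(\|\cdot\|)$ is positive definite on $\R^d$ if and only if it has a positive definite slice.

The knots usually lie in a bounded set $\Omega$, for instance in a simplex if they are probability vectors. All kernel matrices are then positive semidefinite as soon as the kernel is positive definite on $\Omega$. What does this weaker assumption say about the slice?

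For balls, the answer is classical. Krein \cite{Kre40} proved that a continuous positive definite function on an interval extends to the line, and Rudin \cite{Rud70} proved the analogue for radial functions on a ball, see also \cite{Nus73}. Hence $f$ is positive definite up to the diameter of the largest ball in $\Omega$. Gneiting \cite{Gne99} combined Rudin's theorem with turning bands to study correlation models on balls. Later work treats products with a ball as a factor \cite{PFEP23} and domains containing arbitrarily large balls \cite{Lu25}. An operator criterion for extension from general domains is given in \cite{JN15}. None of these results describes the slice of an arbitrary kernel beyond the inscribed ball.

We show that the minimal width $w$ of $\Omega$ is the relevant length. For every planar convex body, every regular simplex and every body of constant width, the slice is conditionally positive definite on all intervals shorter than $w$. In particular, the one-dimensional kernel matrices on such an interval have a bounded number of negative eigenvalues, however many knots there are. Between the width and the diameter, this is false for every convex body. For other bodies in dimension $d\ge3$, we prove the positive statement under a geometric condition, and we do not know whether it always holds.

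The proof sends a beam, that is, a localized solution of the wave equation, along a chord of $\Omega$. This shows that $f$ is positive definite up to a real analytic term. If $F$ has no positive definite extension, then its Hilbert space produces a second wave, which enters $\Omega$ from outside. Whenever the front of this wave travels along a long chord, the analytic term can be absorbed. Below the width, the geometry forces this to happen.

Outline of the paper: Section~\ref{sec:main} states the main results. In Section~\ref{sec:diam}, we construct the slice below the diameter. Section~\ref{sec:width} proves the width threshold and applies it to the prediction of isotropic fields. We conclude in Section~\ref{sec:concl}. Technical proofs are collected in the appendix.

\section{Slicing, Chords and Width}\label{sec:main}

Throughout, $d\ge2$ and $\Omega\subset\R^d$ is a compact convex set with nonempty interior $\Omega^\circ$ and diameter $D$. Its \emph{width} $w$ is the smallest distance between two parallel supporting hyperplanes. Thus $\Omega-\Omega$ contains the centered ball of radius $w$. Let $\cP(\Omega)$ be the set of continuous $F\colon[0,D]\to\R$ for which all matrices $(F(\|x_i-x_j\|))_{i,j}$ with $x_i\in\Omega$ are positive semidefinite.

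A slice of $F$ on $[-L,L]$ is an even continuous function that fulfills \eqref{eq:slice} for $\|x\|\le L$. It is unique by the injectivity of the Abel-type integral \cite[App.~E]{RQS24}. Let $\Psi_L$ be the space of real, finitely supported measures on $[0,L]$, and set
\[
Q_f(\psi)=\iint f(t-s)\dd\psi(t)\dd\psi(s).
\]
We call $f$ \emph{conditionally positive definite of order $n$ on $[0,L]$} if $Q_f(\psi)\ge0$ for all $\psi\in\Psi_L$ that annihilate the polynomials of degree less than $n$. The case $n=0$ is positive definiteness. Fourier transforms are taken with the kernel $\e^{-\ii\inn{\omega,x}}$.

Our first result provides the slice.

\begin{theorem}\label{thm:diam}
Let $F\in\cP(\Omega)$ and $0<L<D$. Then $F$ has a slice on $[-L,L]$, and
\begin{equation}\label{eq:decomp}
f(t)=\int_{[0,\infty)}\cos(rt)\dd\nu(r)+h(t),\qquad |t|\le L,
\end{equation}
with a finite positive measure $\nu$ and a function $h$ that is holomorphic near $[-L,L]$.
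\end{theorem}

Next, we introduce the geometric condition. An \emph{$L$-barrier} for $\Omega$ is a function $b\in\mathcal C^1(O)$ on a nonempty open set $O\subset\Omega^\circ$, with compact sublevel sets, such that
\[
\|\nabla b(x)\|=1\quad\Longrightarrow\quad\text{the chord }\Omega\cap(x+\R\nabla b(x))\text{ is longer than }L.
\]
The following proposition is proved in Appendix~\ref{app:geo}.

\begin{proposition}\label{prop:geo}
Let $\Omega$ be a planar convex body, a regular simplex, or a body that contains a body of constant width $w$. Then $\Omega$ has an $L$-barrier for every $0<L<w$.
\end{proposition}

The last class includes the bodies of constant width and the centrally symmetric ones. Now we can state the main theorem.

\begin{theorem}\label{thm:main}
For $F\in\cP(\Omega)$ and $0<L<D$, consider the following properties.
\begin{enumerate}[(a)]
\item The slice of $F$ is conditionally positive definite of some order on $[0,L]$.
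\item For some $C\ge0$, the function $F(\|x\|)+C\e^{-\|x\|^2}$, $\|x\|\le L$, extends to a continuous positive definite radial function on $\R^d$.
\end{enumerate}
Then the following holds.
\begin{enumerate}[i)]
\item If $L<w$ and $\Omega$ has an $L$-barrier, then every $F\in\cP(\Omega)$ has both properties. In particular, this applies to all $L<w$ for the bodies in Proposition~\ref{prop:geo}.
\item If $w<L<D$, then some $F\in\cP(\Omega)$ has neither property.
\end{enumerate}
\end{theorem}

The order and the constant may depend on $F$ and $L$. By \cite[Prop.~3.1]{RQS24}, the slice of $\e^{-s^2}$ is
\[
g(t)=\gamma_d\int_0^\infty\cos(rt)\,r^{d-1}\e^{-r^2/4}\dd r,\qquad \gamma_d>0.
\]
By Krein's theorem and \cite[Thm.~4.13]{RQS24}, property (b) is equivalent to the positive definiteness of $f+Cg$ on $[0,L]$ for some $C$.

\begin{remark}[Connection with Rudin's theorem]
Let $\ell$ be the diameter of the largest ball in $\Omega$. Centrally symmetric bodies have $\ell=w$, and for them i) follows from Rudin's theorem. In contrast, the probability simplex in $\R^{d+1}$ has $\ell=2/\sqrt{d(d+1)}$ and $w\ge2/\sqrt{d+1}$.

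For $L>\ell$, the word ``conditionally'' cannot be omitted. Let $r_j=(2j-1)\pi/L$, $j\ge1$. Suppose that a distribution $\varphi$ is supported in $\Omega$ and that $\hat\varphi$ vanishes on all spheres $r_j\sphere$. Then $\hat\varphi/\cos(L\|\cdot\|/2)$ is entire, and it is the transform of a compactly supported distribution \cite[Sect.~16.3]{Hor}. Convex hulls of supports add under convolution \cite[Thm.~4.3.3]{Hor}, and $\Omega$ contains no ball of diameter $L$, so $\varphi=0$. By weak compactness in the Sobolev space $H^{-d}$, for each $\varepsilon>0$ there is thus a $C$ with
\[
|\hat\varphi(0)|^2\le\varepsilon\int\frac{|\hat\varphi(\omega)|^2}{(1+\|\omega\|^2)^d}\dd\omega+C\sum_j2^{-j}\,\E_\xi|\hat\varphi(r_j\xi)|^2
\]
for all finite measures $\varphi$ on $\Omega$. This says that $f=\varepsilon f_1+C\sum_j2^{-j}\cos(r_j\,\cdot)-1$, with a fixed bounded $f_1$, is the slice of a kernel in $\cP(\Omega)$. For small $\varepsilon$, we have $f(0)+f(L)<0$.
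\end{remark}

\section{Slicing below the Diameter}\label{sec:diam}

Fix $F\in\cP(\Omega)$, extend it to a continuous compactly supported function on $[0,\infty)$, and set $\Phi=F(\|\cdot\|)$.

\subsection{The Dimension Walk modulo Analytic Functions}

We consider complex Radon measures $\kappa$ on $[0,\infty)$ with $\int\e^{-\delta r}\dd|\kappa|(r)<\infty$ for all $\delta>0$. Then $\hat\kappa(t)=\int\e^{-\ii tr}\dd\kappa(r)$ is holomorphic for $\im t<0$. For $I\subset\R$, we write
\[
\kappa\sim\kappa'\ \text{ on } I
\]
if $\hat\kappa-\hat\kappa'$ continues holomorphically across every point of $I$.

The dimension walk of \cite{RQS24} assigns to $F$ the signed measure
\[
\mathrm d\mu(r)=(2\pi)^{-d}\omega_{d-1}\,\hat\Phi(re_1)\,r^{d-1}\dd r,
\]
where $\omega_{d-1}$ is the area of $\sphere$. For $\delta>0$, the mean $\E_\xi[\hat\mu(\inn{x,\xi}-\ii\delta)]$ is the Poisson integral of $\Phi$ at $x$. Hence
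\begin{equation}\label{eq:poisson}
|\hat\mu(-\ii\delta)|\le\|\Phi\|_\infty,\qquad \lim_{\delta\searrow0}\E_\xi\big[\hat\mu(\inn{x,\xi}-\ii\delta)\big]=\Phi(x).
\end{equation}

A \emph{symbol} is a function that is holomorphic near the closed sector $|\arg r|\le\pi/4$, including the origin, and has at most polynomial growth in this sector. An example is
\[
M(r)=\E_\xi\big[\e^{-r(1-\xi_1)}\big]=\Gamma(\tfrac d2)\,(2/r)^{d/2-1}\e^{-r}I_{d/2-1}(r).
\]
The zeros of $M$ are purely imaginary, and $r^{(d-1)/2}M(r)$ has a positive limit as $r\to\infty$ in the sector. So $1/M$ is a symbol, too. The next lemma is proved in Appendix~\ref{app:beam}.

\begin{lemma}\label{lem:symbol}
If $m$ is a symbol and $\kappa\sim0$ on $I$, then $m\kappa\sim0$ on $I$.
\end{lemma}

\subsection{The Laplacian of a Kernel}

For finite measures on $\R^d$, let $\inn{\varphi,\varphi'}_F=\iint\Phi(x-y)\dd\varphi(x)\dd\overline{\varphi'}(y)$. This form is positive semidefinite on the measures with compact support in $\Omega^\circ$. Let $H$ be the resulting Hilbert space and $[\varphi]$ the class of $\varphi$. The classes of functions in $\mathcal C_c^\infty(\Omega^\circ)$ form a dense subspace $\mathcal D$. By integration by parts, the operators $-\ii\partial_j$ are well-defined and symmetric on $\mathcal D$, and $-\Delta$ is nonnegative. This setting is standard, see \cite{Nus73,JN15}.

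Let $A\ge0$ be the square root of the Friedrichs extension of $-\Delta$, and let $\Pi$ be the spectral measure of $A$. Both commute with complex conjugation. For a test function $\varphi$, we have
\begin{equation}\label{eq:fp1}
\cos(tA)[\varphi]=\big[\cos(t\sqrt{-\Delta})\varphi\big],\qquad |t|<\dist(\supp\varphi,\partial\Omega),
\end{equation}
where $\sqrt{-\Delta}$ is the Fourier multiplier on $\R^d$. Indeed, by the finite speed of propagation, both sides solve $v''=-A^2v$ with the same initial values. Integrating in $t$ and letting $\varphi$ tend to $\delta_z$ gives, as in \cite{CGT82},
\begin{equation}\label{eq:fp2}
\hat\vartheta(A)[\delta_z]=\big[\hat\vartheta(\sqrt{-\Delta})\delta_z\big]
\end{equation}
for all even $\vartheta\in\mathcal C_c^\infty(\R)$ supported in $|t|<\dist(z,\partial\Omega)$.

\subsection{Beams}

We use waves with a complex source point, an idea from optics \cite{Des71}. Let $z\in\Omega^\circ$, and let $\lambda$ be a positive measure on $\sphere$ of mass at most one. For $\im t<0$, define the \emph{beam} $W_t$ by
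\[
\hat W_t(\omega)=\e^{-\ii\inn{\omega,z}-\ii t\|\omega\|}\int\e^{\inn{\omega,\xi}-\|\omega\|}\dd\lambda(\xi).
\]
It solves $\partial_t^2W_t=\Delta W_t$. Analytic continuation of the Poisson kernel gives
\[
W_t(z+x)=C_d\int\frac{(1+\ii t)\dd\lambda(\xi)}{\big(\|x\|^2-t^2+2\ii(t-\inn{x,\xi})\big)^{(d+1)/2}}
\]
with the principal branch, so $W_t\in L^1(\R^d)$. For real $t$, the expression in the large parentheses lies in $(-\infty,0]$ only if $x=t\xi$. Hence, outside any neighborhood of $z+t_1\supp\lambda$, the beam and its gradient continue holomorphically across the real point $t_1$ with values in $L^1$.

In polar coordinates, we obtain
\begin{equation}\label{eq:gram}
\inn{W_t,W_s}_F=\widehat{N_\lambda\mu}(t-\bar s),\qquad
N_\lambda(r)=\E_{\theta\sim\sigma}\Big(\int\e^{-r(1-\inn{\theta,\xi})}\dd\lambda(\xi)\Big)^2.
\end{equation}
Here $N_\lambda$ is the Laplace transform of a positive measure on $[0,4]$ of mass at most one. In particular, it is a symbol with $0\le N_\lambda\le1$ on $[0,\infty)$.

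Let $I\ni0$ be a compact interval, and let $\chi\in\mathcal C_c^\infty(\Omega^\circ)$ equal one near $z+I\supp\lambda$. Then $v(t)=[\chi W_t]$ fulfills
\begin{equation}\label{eq:source}
v''+A^2v=y,\qquad y(t)=[\chi\Delta W_t-\Delta(\chi W_t)],
\end{equation}
and $y$ continues holomorphically across $I$. The following lemma, proved in Appendix~\ref{app:beam}, removes this source term.

\begin{lemma}\label{lem:beam}
In this situation, there is a vector $c\in H$ such that
\begin{enumerate}[i)]
\item $\e^{-\ii tA}c-[\chi W_t]$ continues holomorphically across $I$,
\item the measure $\nu_c=\|\Pi(\cdot)c\|^2$ fulfills $\nu_c\sim N_\lambda\mu$ on $I-I$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:diam}]
Choose a segment $z+[0,L]\xi\subset\Omega^\circ$ and apply Lemma~\ref{lem:beam} with $\lambda=\delta_\xi$. Then $N_\lambda(r)=M(2r)$. By Lemma~\ref{lem:symbol}, the positive measure $\nu=\nu_c/N_\lambda$ fulfills
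\begin{equation}\label{eq:munu}
\mu\sim\nu\quad\text{on }[-L,L].
\end{equation}
Let $k$ be the continuation of $\hat\mu-\hat\nu$. By \eqref{eq:poisson}, $\hat\nu(-\ii\delta)$ stays bounded as $\delta\searrow0$, so $\nu$ is finite. Again by \eqref{eq:poisson}, we have $\Phi(x)=\E_\xi[(\hat\nu+k)(\inn{x,\xi})]$ for $\|x\|\le L$. Taking even parts gives \eqref{eq:decomp} with $h(t)=\frac12(k(t)+k(-t))$.
\end{proof}

\section{Slicing below and above the Width}\label{sec:width}

\subsection{A One-Dimensional Estimate}

For $\psi\in\Psi_L$ and $\delta>0$, let $\|\psi\|_\delta$ be the supremum of $|\int p\dd\psi|$ over all holomorphic functions $p$ with $|p|\le1$ on the complex $\delta$-neighborhood of $[0,L]$. If $h$ is holomorphic near $[-L,L]$, then for small $\delta$ we have
\begin{equation}\label{eq:hbound}
|Q_h(\psi)|\le C\|\psi\|_\delta^2.
\end{equation}
The next lemma turns a failure of analytic continuation into an estimate of a stronger norm by a weaker one. It is related to the stability of exponential approximation under exponentially small perturbations of a measure, found by Borichev and Sodin \cite{BS11}. We prove it in Appendix~\ref{app:gap}.

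\begin{lemma}\label{lem:gap}
Let $\kappa$ be a finite complex measure on $[0,\infty)$, $v=\re\hat\kappa$ and $T\in\R$. Assume that $v$ agrees on $[T-L,T]$ with a function $a$ that is holomorphic near this interval, and that $v$ agrees with $a$ on no interval $[T,T+\eta]$, $\eta>0$. Then, for every small $\delta>0$, there is a $C$ with
\[
\|\psi\|_{\delta/2}\le C\Big(\|\psi\|_\delta+\int|\hat\psi|\dd|\kappa|\Big)\qquad\text{for all }\psi\in\Psi_L.
\]
\end{lemma}

\subsection{The First Front}

Now we construct such a measure $\kappa$. Touching a support with a surface and showing analyticity in the normal direction is the microlocal form of Holmgren's argument, which Boman and Quinto \cite{BQ87} used for Radon transforms. Here we isolate the normal direction and apply Lemma~\ref{lem:gap} to it.

\begin{proposition}\label{prop:key}
Let $0<L<D$, let $\Omega$ have an $L$-barrier, and let $\nu$ be the measure in \eqref{eq:munu}. If $-\Delta$ is not essentially self-adjoint on $\mathcal D$, then for every small $\delta>0$ there is a $C$ with
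\begin{equation}\label{eq:key}
\|\psi\|_{\delta/2}\le C\big(\|\psi\|_\delta+\|\hat\psi\|_{L^2(\nu)}\big)\qquad\text{for all }\psi\in\Psi_L.
\end{equation}
\end{proposition}

\begin{proof}
1. By assumption, there is a real vector $0\ne u\in H$ orthogonal to $(1-\Delta)\mathcal D$. The function $u(x)=\inn{[\delta_x],u}$ solves $\Delta u=u$ in $\Omega^\circ$. It is therefore real analytic and nonzero on a dense set. Define
\[
U(x,t)=\inn{\cos(tA)[\delta_x],u}-u(x)\cosh t.
\]
This is a continuous distributional solution of the wave equation on $\Omega^\circ\times\R$. For a test function $\varphi$ and $t$ as in \eqref{eq:fp1}, the function $\inn{\cos(tA)[\varphi],u}$ is even and equals its second derivative. Hence $U$ vanishes near $\Omega^\circ\times\{0\}$. The arrival time
\[
\tau(x)=\inf\{t\ge0:(x,t)\in\supp U\}
\]
is thus positive and lower semicontinuous. It is finite where $u(x)\ne0$, because the first term of $U$ is bounded.

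2. Take a beam and a vector $c$ as in Lemma~\ref{lem:beam}, and set $\kappa_c=\inn{\Pi(\cdot)c,u}$. We claim that
\begin{equation}\label{eq:quiet}
\kappa_c\sim0\text{ at }t_1+t_0\quad\text{if } t_1\in I\text{ and }0\le t_0<\tau\text{ on }z+t_1\supp\lambda.
\end{equation}
By \eqref{eq:source}, the function $\gamma(t)=\inn{[\chi W_t],u}$ solves $\gamma''=\gamma+\inn{y,u}$. So it continues across $I$, and by Lemma~\ref{lem:beam}\,i) the same holds for $\hat\kappa_c$. This is the case $t_0=0$. In general, $V(t)=\e^{-\ii tA}c$ fulfills
\[
V(t+t_0)=\cos(t_0A)V(t)+\int_0^{t_0}\cos(sA)V'(t)\dd s.
\]
Up to a function that continues across $I$, the value $\hat\kappa_c(t+t_0)$ therefore equals
\[
\gamma(t)\cosh t_0+\gamma'(t)\sinh t_0+\int\chi(x)\Big(W_t(x)U(x,t_0)+\partial_tW_t(x)\int_0^{t_0}U(x,s)\dd s\Big)\dd x.
\]
For $0\le s\le t_0$, the functions $U(\cdot,s)$ vanish on the open set $\{\tau>t_0\}\supset z+t_1\supp\lambda$. Hence the last integral continues across $t_1$, which proves \eqref{eq:quiet}.

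3. Let $b$ be the barrier. The function $\tau+b$ attains a finite minimum at some $z_0\in O$. Set $T_0=\tau(z_0)$. Then $(z_0,T_0)\in\supp U$, and near this point $U$ vanishes on one side of the surface $t+b(x)=T_0+b(z_0)$. By Holmgren's theorem \cite[Thm.~8.6.5]{Hor}, a solution that vanishes on one side of a noncharacteristic $\mathcal C^1$ surface vanishes near it. So $\xi_0=\nabla b(z_0)$ is a unit vector, and the chord through $z_0$ in direction $\xi_0$ is longer than $L$. Choose a compact interval $I_0\ni0$ of length $L$ and an open cap $\Sigma$ around $\xi_0$ with $z_0+I_0\overline\Sigma\subset\Omega^\circ$.

Outside $\Sigma$, we have $\inn{\xi,\xi_0}\le1-2\eta$ for some $\eta>0$. Fix a sufficiently small $s_0\in(0,T_0)$. Then all $z$ close to $z_0$ fulfill $z+I_0\overline\Sigma\subset\Omega^\circ$ and
\begin{equation}\label{eq:late}
\tau(z+s_0\xi)\ge T_0+b(z_0)-b(z+s_0\xi)>T_0-s_0+\eta s_0\qquad\text{for all }\xi\notin\Sigma.
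\end{equation}
Since $(z_0,T_0)\in\supp U$, we can pick such a $z$ with
\[
0<T:=\inf\{t>0:U(z,t)\ne0\}<T_0+\eta s_0.
\]
We apply Lemma~\ref{lem:beam} twice at this point with a common cutoff $\chi$. The restriction $\lambda_0$ of $\sigma$ to $\Sigma$ and the interval $I_0$ give a vector $c_0$. The measure $\sigma-\lambda_0$ and the interval $[0,s_0]$ give $c_1$. From \eqref{eq:quiet} and \eqref{eq:late}, we get
\begin{equation}\label{eq:two}
\kappa_{c_0}\sim0\ \text{ on }I_0,\qquad \kappa_{c_1}\sim0\ \text{ on }[0,T].
\end{equation}

4. Let $\kappa_z=\inn{\Pi(\cdot)[\delta_z],u}$, which is a finite real measure. We show that
\begin{equation}\label{eq:sum}
M\kappa_z\sim\kappa_{c_0}+\kappa_{c_1}\quad\text{on }\R.
\end{equation}
The two beams add up to $\hat\beta_t(\sqrt{-\Delta})\delta_z$, where
\[
\beta_t(s)=\frac1\pi\,\E_\xi\Big[\frac{1-\xi_1+\ii t}{(1-\xi_1+\ii t)^2+s^2}\Big],\qquad \hat\beta_t(r)=\e^{-\ii tr}M(r)\quad\text{for }r\ge0.
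\]
Let $\vartheta$ be an even test function with small support that equals one near $0$. By \eqref{eq:fp2}, the difference $\hat\beta_t(A)[\delta_z]-[\chi\hat\beta_t(\sqrt{-\Delta})\delta_z]$ does not change if $\beta_t$ is replaced by $(1-\vartheta)\beta_t$. The latter function and all its $s$-derivatives are holomorphic in a fixed neighborhood of $t=0$ with values in $L^1(\R)$. Thus the difference continues across $0$. By Lemma~\ref{lem:beam}\,i), so does
\[
\e^{-\ii tA}\big(M(A)[\delta_z]-c_0-c_1\big).
\]
Applying the unitary group, we see that this function continues across every real point. This gives \eqref{eq:sum}.

5. The symbol $m(r)=(1+r^2)^{-d}/M(r)$ is bounded on $[0,\infty)$. Set $\kappa=m\kappa_{c_0}$, $v=\re\hat\kappa$ and
\[
v_1(t)=\int\frac{\cos(rt)}{(1+r^2)^d}\dd\kappa_z(r),\qquad\text{so that}\qquad(1-\partial_t^2)^dv_1=u(z)\cosh t+U(z,t).
\]
By the choice of $T$, the function $v_1$ agrees with an entire function on $[-T,T]$, but with this function on no interval $[T,T+\eta']$. By \eqref{eq:two}, \eqref{eq:sum} and Lemma~\ref{lem:symbol}, $v-v_1$ is real analytic near $[0,T]$, and $v$ is real analytic near $I_0$. In particular, $v$ is not analytic at $T$, so $T>\max I_0$ and $[T-L,T]\subset I_0\cup[0,T]$. Hence $\kappa$ fulfills the assumptions of Lemma~\ref{lem:gap}.

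Finally, $\nu_{c_0}\sim N_{\lambda_0}\mu\sim N_{\lambda_0}\nu$ on $[-L,L]$ by Lemma~\ref{lem:beam}\,ii), \eqref{eq:munu} and Lemma~\ref{lem:symbol}. With the Cauchy--Schwarz inequality and \eqref{eq:hbound}, we obtain
\[
\Big(\int|\hat\psi|\dd|\kappa|\Big)^2\le C\int|\hat\psi|^2\dd\nu_{c_0}\le C'\big(\|\hat\psi\|_{L^2(\nu)}^2+\|\psi\|_\delta^2\big).
\]
Now Lemma~\ref{lem:gap} yields \eqref{eq:key}.
\end{proof}

\subsection{The Width Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,i)]
First, let $-\Delta$ be essentially self-adjoint on $\mathcal D$. By Nelson's theorem \cite[Thm.~5]{Nel59}, the closures of the operators $-\ii\partial_j$ are self-adjoint and commute strongly. By \cite[Thm.~1.6]{JN15}, this implies that $\Phi$ extends from $\Omega^\circ-\Omega^\circ$ to a continuous positive definite function on $\R^d$. This set contains the open ball of radius $w$. Averaging over $\mathrm O(d)$ gives (b) with $C=0$, and hence (a) with order zero.

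Otherwise, we fix a small $\delta$ for which \eqref{eq:key} holds, and for which \eqref{eq:hbound} holds with the function $h$ from \eqref{eq:decomp}. By the theorems of Montel and Runge, for each $\varepsilon>0$ finitely many polynomials approximate all functions in the definition of $\|\cdot\|_\delta$ up to $\varepsilon$ on the $\delta/2$-neighborhood of $[0,L]$. Hence there are $n$ and $C_\varepsilon$ with
\begin{equation}\label{eq:runge}
\|\psi\|_\delta\le\varepsilon\|\psi\|_{\delta/2}+R(\psi),\qquad R(\psi)=C_\varepsilon\sum_{j<n}\Big|\int t^j\dd\psi(t)\Big|.
\end{equation}
Every monomial is a locally uniform limit of entire functions $\hat\vartheta$ with $\vartheta\in\mathcal C_c^\infty((0,1))$, and $|\int\hat\vartheta\dd\psi|^2\le C_\vartheta Q_g(\psi)$. So \eqref{eq:runge} also holds with $R=C_\varepsilon' Q_g^{1/2}$.

For small $\varepsilon$, the estimates \eqref{eq:key} and \eqref{eq:runge} give $\|\psi\|_\delta\le2C\varepsilon\|\hat\psi\|_{L^2(\nu)}+2R(\psi)$. On the other hand, $Q_f(\psi)\ge\|\hat\psi\|_{L^2(\nu)}^2-C\|\psi\|_\delta^2$, where $C$ does not depend on $\varepsilon$. If $\varepsilon$ is small enough, we conclude that
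\begin{equation}\label{eq:coercive}
Q_f(\psi)+C'R(\psi)^2\ge\|\psi\|_\delta^2\qquad\text{for all }\psi\in\Psi_L.
\end{equation}
The first choice of $R$ gives (a), and the second gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,ii)]
Fix $P\in(w,L)$, and let $F$ be given by \eqref{eq:slice} with
\[
f(t)=f_0(t)-\varepsilon\e^{-t^2},\qquad f_0(t)=\sum_{k\in\mathbb Z}\frac{\e^{2\pi\ii kt/P}}{1+k^2}.
\]
1. We show that $F\in\cP(\Omega)$ for small $\varepsilon>0$. For $x_j\in\Omega$ and $\alpha_j\in\R$, set
\[
\psi_\xi=\sum_j\alpha_j\delta_{\inn{x_j,\xi}},\qquad p_n(\xi)=\sum_j\alpha_j\inn{x_j,\xi}^n,\qquad S^2=\E_\xi[Q_{f_0}(\psi_\xi)].
\]
There are a cap $\Sigma$ and an interval $J$ shorter than $P$ such that $\inn{x,\xi}\in J$ for all $x\in\Omega$ and $\xi\in\Sigma$. The function $t^n$ extends from $J$ to a $P$-periodic function of $H^1$ norm at most $C^{n+1}$. Expanding it in a Fourier series gives $|p_n(\xi)|\le C^{n+1}Q_{f_0}(\psi_\xi)^{1/2}$ on $\Sigma$.

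Every homogeneous polynomial $p$ of degree $n$ fulfills $\max_{\sphere}|p|\le C^{n+1}\|p\|_{L^2(\Sigma)}$ with $C$ depending only on $\Sigma$. To see this, rotate the center of $\Sigma$ to $e_1$ and expand $p(1,\cdot)$ in Legendre polynomials on a small cube. It follows that $|p_n|\le C_1^{n+1}S$ on the whole sphere. Hence $|\hat\psi_\xi(r)|\le C_1\e^{C_1|r|}S$ for all $\xi$, and
\[
\sum_{i,j}\alpha_i\alpha_jF(\|x_i-x_j\|)=S^2-\frac{\varepsilon}{\sqrt\pi}\,\E_\xi\int_0^\infty|\hat\psi_\xi(r)|^2\e^{-r^2/4}\dd r\ge(1-C_2\varepsilon)S^2.
\]

2. For $0\ne\psi'\in\Psi_{L-P}$, the measure $\psi=(\delta_0-\delta_P)*\psi'$ fulfills $Q_{f_0}(\psi)=0$, and thus $Q_f(\psi)<0$. Since $\psi'$ can have any number of vanishing moments, (a) fails. Moreover,
\[
Q_{f+Cg}(\psi)=\int_0^\infty|\hat\psi'(r)|^2\,|1-\e^{-\ii Pr}|^2\Big(C\gamma_dr^{d-1}-\frac\varepsilon{\sqrt\pi}\Big)\e^{-r^2/4}\dd r.
\]
With finite differences for $\psi'$, we can let $\hat\psi'$ tend to any real even polynomial under a polynomial majorant. These polynomials are dense in the real $L^2$ space on $[0,\infty)$ of a weight with Gaussian decay. The factor in large parentheses is negative for small $r$, whatever $C$ is. So the integral takes negative values, and (b) fails.
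\end{proof}

\subsection{Slicing of the Prediction Problem}

Now let $F(\|\cdot\|)$ be continuous and positive definite on $\R^d$ with slice $f$. Let $\cN_F$ and $\cN_f$ be the reproducing kernel Hilbert spaces of the two kernels on $\R^d$ and $\R$. A set is \emph{determining} if no nonzero function of the respective space vanishes on it. Equivalently, a centered random field with this covariance can be linearly predicted without error from its values on the set.

Let $T(f)\in[0,\infty]$ be the infimum of the lengths of the determining intervals for $f$. Finding $T(f)$ is Krein's type problem, see \cite{DM76} and the solution in \cite{Pol13}.

\begin{theorem}\label{thm:pred}
Let $\Omega$ be one of the bodies in Proposition~\ref{prop:geo}. Then $\Omega$ is determining for $F$ if $w>T(f)$, and it is not determining if $w<T(f)$.
\end{theorem}

\begin{proof}
Let $w<T(f)$, and let $\xi_0$ be a direction of minimal width. Some $0\ne v\in\cN_f$ vanishes near the projection of $\Omega$ onto $\R\xi_0$. The average of $v(\inn{\cdot,\xi})$ over a small cap around $\xi_0$ is nonzero and vanishes on $\Omega$. It belongs to $\cN_F$ by \eqref{eq:slice} and the Cauchy--Schwarz inequality.

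Conversely, assume that $\Omega$ is not determining. Then $H$ is a proper subspace of the Hilbert space built in the same way from $\R^d$. If $-\Delta$ were essentially self-adjoint on $\mathcal D$, so would be each $-\ii\partial_j$, by Nelson's theorem. Then $H$ would be invariant under the resolvents of the generators of translations, and hence under all translations, which is impossible. So \eqref{eq:coercive} holds for every $L<w$.

By \eqref{eq:coercive} and the Hahn--Banach theorem, each function $\e^{jt}$, $j=1,\dots,n+1$, agrees on $[0,L]$ with an element of $\cN_f$ up to a polynomial of degree less than $n$. A nontrivial linear combination of these exponentials therefore agrees on $[0,L]$ with some $v\in\cN_f$. The distribution $\prod_{j=1}^{n+1}(\partial_t-j)v$ vanishes on $(0,L)$. It is nonzero because $v$ is bounded and nonzero. Its mollifications belong to $\cN_f$, so that $T(f)\ge L$. Hence $T(f)\ge w$.
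\end{proof}

\section{Conclusions}\label{sec:concl}

A continuous radial kernel that is positive definite on a convex body can be sliced at all distances below the diameter. For the bodies in Proposition~\ref{prop:geo}, Theorem~\ref{thm:main} identifies the width as the length up to which the slice must be conditionally positive definite. Theorem~\ref{thm:pred} shows that the same length reduces their prediction problem to one dimension.

We have not treated the case $L=w$, and our proof gives no bound on the order. For a general convex body in dimension $d\ge3$, the width is an upper bound for the threshold in Theorem~\ref{thm:main}. Whether this bound is always attained remains open.

\appendix

\section{Proof of Proposition~\ref{prop:geo}}\label{app:geo}

We first reduce the construction of a barrier to that of a solution of the eikonal equation.

\begin{lemma}\label{lem:eik}
Let $K\subset\Omega^\circ$ be a convex body and let $\phi\colon\R^d\to\R$ be $1$-Lipschitz. Assume that $\phi$ is $\mathcal C^1$ with $\|\nabla\phi\|=1$ outside $K$, and that for $x\notin K$ the ray $x-[0,\infty)\nabla\phi(x)$ meets $K$ in a segment of length at least $L$. Then $\Omega$ has an $L$-barrier.
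\end{lemma}

\begin{proof}
Let $\rho=\dist(\cdot,K)$, choose $\eta>0$ with $\{\rho\le3\eta\}\subset\Omega^\circ$, and set $O=\{\rho<2\eta\}$. Let $\beta$ be smooth and nondecreasing on $[0,2\eta)$, zero on $[0,\eta]$ and unbounded. With a mollification $\phi_\varepsilon$ of $\phi$ at scale $\varepsilon$, define
\[
b=(1-\varepsilon)\phi_\varepsilon+\beta(\rho).
\]
This function has compact sublevel sets, and $\|\nabla b\|<1$ where $\rho\le\eta$. On the rest of $O$, we have $\nabla b=\nabla\phi+\beta'(\rho)\nabla\rho+o(1)$ uniformly as $\varepsilon\to0$. Further, $\inn{\nabla\phi,\nabla\rho}\ge0$, since $\rho$ is convex and vanishes somewhere on the backward ray. Hence $\|\nabla b(x)\|=1$ forces $\beta'(\rho(x))=o(1)$ and $\nabla b(x)=\nabla\phi(x)+o(1)$.

The line $x+\R\nabla\phi(x)$ contains a segment of length $L+2\eta$ in $\{\rho\le\eta\}$. For small $\varepsilon$, the line $x+\R\nabla b(x)$ therefore contains a segment of this length in $\Omega$.
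\end{proof}

It remains to find $K$ and $\phi$ in the three cases. We use that a function $\max_\xi(\inn{x,\xi}-p(\xi))$, with $p$ continuous on a compact set, is $\mathcal C^1$ on every open set where the maximizer is unique, and that its gradient is this maximizer.

1. \emph{Constant width.} After shrinking, $\Omega^\circ$ contains a body $K$ of constant width $L$. Every normal of $K$ cuts it in a chord of length $L$. So we can take $\phi=\dist(\cdot,K)$.

2. \emph{Planar bodies.} We use the family of longest chords, which was studied by Hammer and Sobczyk \cite{HS53}. Choose a smooth body $K\subset\Omega^\circ$ with positive curvature and width at least $L$. In each direction $\xi_\theta=(\cos\theta,\sin\theta)$, it has a unique longest chord. This chord has length at least $L$, depends continuously on $\theta$, and joins two boundary points with opposite normals. The endpoints of two such chords alternate on $\partial K$, so the chords cross inside $K$. Consequently, a point outside $K$ lies on at most one of their lines.

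Write these lines as $\{x:\inn{x,\partial_\theta\xi_\theta}=q(\theta)\}$. Then $q(\theta+\pi)=-q(\theta)$. Hence $p(\theta)=-\frac12\int_\theta^{\theta+\pi}q$ fulfills $p'=q$ and $p(\theta+\pi)=-p(\theta)$. Set
\[
\phi(x)=\max_\theta G_x(\theta),\qquad G_x(\theta)=\inn{x,\xi_\theta}-p(\theta).
\]
The critical points of $G_x$ correspond to the lines through $x$. For $x\notin K$, there are thus exactly two of them, a maximizer $\theta$ and a minimizer $\theta+\pi$, with the nonzero values $\pm\phi(x)$. So $\nabla\phi(x)=\xi_\theta$, and $x$ lies on the line of the longest chord in this direction. For $x'=x-\phi(x)\xi_\theta$, the angle $\theta$ is a critical point of $G_{x'}$ with value zero. Hence $x'\in K$, and the chord lies on the backward ray.

3. \emph{Regular simplices.} By similarity, it suffices to find $\phi$ for $K=\{x\in\R^{d+1}:x_i\ge0,\ \sum_ix_i=1\}$, with $L$ equal to its width. Let $o$ be the center of $K$, let $B$ be the unit ball of the hyperplane $\sum_i\xi_i=0$, and let $\xi^+$ denote the coordinatewise positive part. For $\xi\in B$, we have $L\xi\in K-K$ and therefore $L\sum_i\xi_i^+\le1$. Hence
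\[
y(\xi)=L\xi^++\Big(1-L\sum_i\xi_i^+\Big)o\in K,\qquad y(\xi)-y(-\xi)=L\xi.
\]
On the affine hull of $K$, set
\[
\phi(x)=\max_{\xi\in B}\Big(\inn{x,\xi}-\frac L2\|\xi^+\|^2\Big).
\]
Within the hyperplane, the concave objective has the gradient $x-y(\xi)$. For $x\notin K$, this is never zero. So every maximizer is a unit vector with $x=y(\xi)+s\xi$ for some $s>0$. The set of maximizers is convex, so it is a single point. The backward ray from $x$ contains $y(\xi)$ and $y(-\xi)$, as required.\hfill$\square$

\section{Proofs of Lemmas~\ref{lem:symbol} and~\ref{lem:beam}}\label{app:beam}

\begin{proof}[Proof of Lemma~\ref{lem:symbol}]
We may assume $m(0)=0$. Let $\hat\kappa$ continue to the disc of radius $2\varepsilon$ around $t_1\in I$. By rotating the ray of integration by $\pm\pi/4$, the Laplace transform $\tilde m(\zeta)=\int_0^\infty\e^{-r\zeta}m(r)\dd r$ continues to $|\arg\zeta|<3\pi/4$. It is $O(|\zeta|^{-2})$ on $\{|\arg\zeta|\le2\pi/3,\ |\zeta|\ge\varepsilon\}$. Laplace inversion along the boundary $\Gamma$ of this set gives
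\[
\widehat{m\kappa}(t)=\frac1{2\pi\ii}\int_\Gamma\hat\kappa(t+\ii\zeta)\,\tilde m(\zeta)\dd\zeta,\qquad\im t<-\varepsilon.
\]
We have $\re\zeta\le-\varepsilon/2$ on the two rays of $\Gamma$ and $|\zeta|=\varepsilon$ on its arc. So the right-hand side is holomorphic for $|\re t-t_1|<\varepsilon/4$ and $\im t<\varepsilon/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:beam}]
Choose $\eta>0$ such that $y$ and the $L^1$-valued function $(1-\chi)W_t$ are holomorphic near the closure of
\[
Q=\{t:\dist(\re t,I)<\eta,\ |\im t|<\eta\}.
\]
Let $Q_-$ be the open lower half of $Q$. All integrals below are taken along segments. The identities and the holomorphy can be checked after applying $\Pi([0,n])$, which makes $A$ bounded, and then letting $n\to\infty$.

1. By \eqref{eq:source}, the function $q=v'+\ii Av$ solves $q'=\ii Aq+y$. Thus
\[
q(t)=\e^{\ii(t+\ii\eta)A}q(-\ii\eta)+\int_{-\ii\eta}^t\e^{\ii(t-s)A}y(s)\dd s.
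\]
The exponentials are contractions for $t\in\overline Q$. So this formula continues $q$ holomorphically to $Q$ and continuously to $\overline Q$. For the same reason,
\[
p(t)=\int_{\ii\eta}^t\e^{-\ii(t-s)A}q(s)\dd s
\]
is holomorphic on $Q$. The difference $V=v-p$ solves $V'=-\ii AV$ on $Q_-$. Hence $\Pi([0,n])V(t)=\e^{-\ii tA}c_n$ with vectors that fulfill $c_n=\Pi([0,n])c_{n+1}$. Define $\nu_c(S)=\|\Pi(S)c_n\|^2$ for $S\subset[0,n]$. Then
\[
\inn{V(t),V(s)}=\hat\nu_c(t-\bar s),\qquad t,s\in Q_-.
\]

2. Let $k=\widehat{N_\lambda\mu}-\hat\nu_c$. By \eqref{eq:gram}, we have for $t,s\in Q_-$ that
\[
k(t-\bar s)=\inn{(1-\chi)W_t,W_s}_F+\inn{\chi W_t,(1-\chi)W_s}_F+\inn{p(t),V(s)}+\inn{v(t),p(s)}.
\]
In each term, one factor is holomorphic on $Q$ and the other on $Q_-$. Fix $t_1,s_1\in I$ and $0<\delta<\eta/16$. Differentiate $n$ times in $t$ and $n$ times in $\bar s$ at $t=t_1-\ii\delta$, $s=s_1-\ii\delta$. Cauchy's estimates with the radii $\eta/2$ and $\delta/2$ give
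\[
|k^{(2n)}(t_1-s_1-2\ii\delta)|\le C\,(2n)!\,(\eta\delta/4)^{-n}.
\]
The odd derivatives are estimated in the same way. So the Taylor series of $k$ at $t_1-s_1-2\ii\delta$ has a radius of convergence of at least $\sqrt{\eta\delta}/2>2\delta$. Thus $k$ continues across $I-I$.

3. By \eqref{eq:poisson} and the Laplace representation of $N_\lambda$, we have $|\widehat{N_\lambda\mu}(-\ii\delta)|\le\|\Phi\|_\infty$. Since $k$ is holomorphic at $0$, the measure $\nu_c$ is finite. Therefore $c=\lim_nc_n$ exists and $V(t)=\e^{-\ii tA}c$. Now i) and ii) follow from the first two steps.
\end{proof}

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

After multiplying $\kappa$ by $\e^{-\ii Tr}$, we may assume $T=0$. Let $\delta$ be so small that $a$ is holomorphic and bounded on the $3\delta$-neighborhood of $[-L,0]$. For $\psi\in\Psi_L$, set
\[
S=\|\psi\|_\delta+\int|\hat\psi|\dd|\kappa|,\qquad q(k)=\int\e^{\ii kt}\dd\psi(t).
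\]
Since $\psi$ is real, $|\hat\psi|$ is even. Hence $\|\psi*v\|_\infty\le S$, and $S$ does not change if $\psi$ is reflected at $L/2$.

1. For $0<\arg k<\pi/4$, define
\[
\Lambda(k)=\int_0^\infty v(s)\e^{\ii ks}\dd s-\int_0^{2\ii\delta}a(s)\e^{\ii ks}\dd s.
\]
Since $v=a$ on $[-L,0]$, Cauchy's theorem gives for $t\in[0,L]$ that
\[
\e^{\ii kt}\Lambda(k)=\int_0^\infty v(s-t)\e^{\ii ks}\dd s-\int_0^{t+2\ii\delta}a(s-t)\e^{\ii ks}\dd s.
\]
The last integral is holomorphic in $t$ on the $\delta$-neighborhood of $[0,L]$. There its endpoint has imaginary part at least $\delta$ and real part at least $-\delta$. Hence $|\e^{\ii ks}|\le1$ on the segment of integration, and the integral is bounded uniformly in $t$ and $k$. Integration against $\psi$ yields
\begin{equation}\label{eq:qL}
|q(k)\Lambda(k)|\le\big(C+(\im k)^{-1}\big)S.
\end{equation}

2. Next, we write
\[
\Lambda(k)=\int_0^\delta(v-a)(s)\e^{\ii ks}\dd s+\int_\delta^\infty v(s)\e^{\ii ks}\dd s-\int_\delta^{2\ii\delta}a(s)\e^{\ii ks}\dd s.
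\]
The last two terms decay exponentially on each ray in the sector. The first one, say $G$, is bounded and holomorphic in the upper half-plane and not identically zero. By the Ahlfors--Heins theorem \cite[Chap.~7]{Boa54}, there is an $\alpha\ge0$ such that $|G(k)|\le C\e^{-\alpha\im k}$ and
\[
\lim_{r\to\infty}r^{-1}\log|G(r\e^{\ii\theta})|=-\alpha\sin\theta\qquad\text{for almost all }\theta\in(0,\pi).
\]
If $\alpha>0$, then the Paley--Wiener theorem would give $v=a$ on an interval to the right of $0$. So $\alpha=0$.

Fix such an angle $\theta<\pi/4$ with $L\tan\theta<\delta/2$. Then $\log|\Lambda(r\e^{\ii\theta})|=o(r)$. We use \eqref{eq:qL} for large $r$ and $|q|\le C\|\psi\|_\delta$ for bounded $r$. For every $\varepsilon>0$, this gives a $C_\varepsilon$, independent of $\psi$, with
\[
|q(r\e^{\ii\theta})|\le C_\varepsilon\e^{\varepsilon r}S,\qquad r\ge0.
\]

3. On the half-plane $\im(\zeta\e^{\ii\theta})<0$, the Cauchy transform of $\psi$ is
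\[
\int\frac{\mathrm d\psi(t)}{t-\zeta}=-\ii\e^{\ii\theta}\int_0^\infty\exp(-\ii\zeta r\e^{\ii\theta})\,q(r\e^{\ii\theta})\dd r.
\]
It is therefore $O(S)$ on compact subsets of this half-plane. By the symmetries $\zeta\mapsto\bar\zeta$ and $\zeta\mapsto L-\zeta$, the same holds on three further half-planes. Together, they cover the complement of a closed rhombus with diagonal $[0,L]$, which lies in the $\delta/4$-neighborhood of $[0,L]$. Cauchy's formula on the boundary of the $\delta/3$-neighborhood now gives $\|\psi\|_{\delta/2}\le CS$.\hfill$\square$

\end{document}
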